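# The logarithmic cost of splitting the exponential in Kantorovich's theorem on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Li showed that Newton's method for a map from a Lie group to its Lie algebra converges under Kantorovich's condition $L\beta\le 1/2$, whatever the group. We determine how far this extends when the exponential of the Newton correction is replaced by a product of exponentials of its components in $k$ orthogonal subspaces. In the worst case over groups, inner products and splittings, one sweep through the components in a fixed order has Kantorovich constant $1/(\pi^{-1}\log k+O(1))$. For the best composition of $s\ge2$ forward and backward sweeps, each with one real coefficient, the constant has exact order $\min\{1,s/\sqrt{\log k}\}$. The loss in $k$ disappears if the order of the factors may depend on the correction. On $SO(N)$ with the Frobenius inner product, it is absent for plane rotations but occurs for other orthogonal bases.

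**Keywords:** Newton's method, Lie group, Lipschitz condition, product formula, lower bound

## 1 Introduction

Algorithms on a Lie group $G$ usually move by means of the exponential map. For a $C^1$-map $f$ from $G$ to its Lie algebra $\mathfrak g$, the Newton method of Owren and Welfert [16] is the case $E=\exp$ of
$$x_{n+1}=x_nE(\Delta_n),\qquad \Delta_n=-df_{x_n}^{-1}f(x_n).\tag{1.1}$$
Exponentials of general elements are expensive, and they are often replaced by products of simple ones. Let $\mathfrak g=V_1\oplus\dots\oplus V_k$ be an orthogonal splitting with projections $P_i$. The forward and backward *sweeps* are
$$\Phi_+(v)=\exp(P_1v)\cdots\exp(P_kv),\qquad \Phi_-(v)=\exp(P_kv)\cdots\exp(P_1v).$$
When the $V_i$ are lines, $\Phi_+$ gives canonical coordinates of the second kind [4, 15], such as products of plane rotations on $SO(N)$. Higher accuracy is obtained from *$s$-sweep formulas*
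$$E(v)=\Phi_{\varepsilon_1}(a_1v)\cdots\Phi_{\varepsilon_s}(a_sv),\qquad \varepsilon_\ell=\pm,\quad a_\ell\in\mathbb R,\quad \sum_\ell a_\ell=1.\tag{1.2}$$
These include the formulas of Strang, Yoshida and Suzuki (cf. [14]).

For the exact exponential, Wang and Li [17, Theorem 3.1] proved convergence when $L\beta\le\frac12$, where $\beta=\|\Delta_0\|$ and $L$ is a Lipschitz constant of $df_{x_0}^{-1}df$ along one-parameter subgroups. Later work weakened the Lipschitz condition or refined the estimates; see for example [2, 8]. For general retractions, local quadratic convergence is known [1, 13], with constants that depend on the retraction.

For product formulas, standard error bounds add up the norms of the summands or of their commutators [3, 5]. In terms of $\|v\|$, such bounds can lose a power of $k$. The estimates of [17] are also designed for products of exponentials. Applied factor by factor to $\Phi_+$, they give a criterion of order $1/k$, because $\sum\|P_iv\|$ can equal $\sqrt k\|v\|$.

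It is therefore natural to ask whether the criterion of [17], which is the same for all groups, survives splitting. We show that it fails by a logarithm. With $\kappa_k(E)$ the best constant that can replace $\frac12$ (Definition 2.2), we prove for $k\ge3$ and $s\ge2$ that
$$\frac1{\kappa_k(\Phi_+)}=\frac{\log k}{\pi}+O(1),\qquad \sup_{E\text{ as in (1.2)}}\kappa_k(E)\asymp\min\Big\{1,\frac s{\sqrt{\log k}}\Big\}.$$
The implied constants are absolute, and we do not optimize them. Thus, within the class (1.2), a criterion independent of $k$ needs $\Theta(\sqrt{\log k})$ sweeps. No choice of coefficients, whatever its order of accuracy, beats repeated Strang steps by more than a constant factor.

The logarithm comes from triangular truncation [9]. Lemma 2.2 is a version of Mathias's estimate [13], and Lyons and Yang [11] obtained related logarithmic bounds for the area of orthogonal series. The induction in Lemma 2.3 follows the idea of Lyons's extension theorem [10]. Removing a logarithm by reordering has a precedent in Garsia's theorem [6].

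The criteria are proved in Section 3 and the matching counterexamples are built in Section 4. Section 5 treats optimization on $SO(N)$.

## 2 Notions and preliminaries

Throughout, $G$ is a finite-dimensional real Lie group and $\mathfrak g$ carries an inner product. As in [17], put $df_xu=\frac{d}{dt}f(x\exp tu)|_{t=0}$, and let $\varrho(x,y)$ be the infimum of $\sum\|u_i\|$ over all factorizations $y=x\exp u_1\cdots\exp u_j$. We write $\|\cdot\|_F$ for the Frobenius norm and $H_n=\sum_{j\le n}1/j$. Zero summands are allowed in a splitting.

**Definition 2.1.** Let $L>0$. A pair $(f,x_0)$ is *$L$-admissible* if $f:G\to\mathfrak g$ is $C^1$, $df_{x_0}$ is invertible, and
$$\|df_{x_0}^{-1}(df_{x\exp u}-df_x)\|\le L\|u\|\quad\text{whenever }\varrho(x_0,x)+\|u\|<1/L.\tag{2.1}$$

**Definition 2.2.** For a formula $E$, let $\kappa_k(E)$ be the supremum of all $\lambda\ge0$ with the following property. For every $G$, inner product, orthogonal splitting into $k$ summands, $L>0$, and $L$-admissible pair with $L\beta\le\lambda$, the sequence (1.1) is well-defined and converges to a zero of $f$.

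The functions $t^2/2-t+\beta$ on $\mathbb R$ show that $\kappa_k(E)\le\frac12$.

Replacing $f$ by $df_{x_0}^{-1}f$ and the norm by $L\|\cdot\|$ changes neither the iterates nor $L\beta$. We may thus assume $df_{x_0}=I$ and $L=1$, and we then call the pair *normalized*. Our starting point is that (2.1) restricts the group as well as the map.

**Lemma 2.1.** *If an $L$-admissible pair exists, then $\|[u,v]\|\le2L\|u\|\|v\|$ for all $u,v\in\mathfrak g$.*

**Proof.** Normalize. For small $t>0$ set
$$\begin{aligned}F(u,v)&=f(x_0e^{tu}e^{tv})-f(x_0e^{tu})-f(x_0e^{tv})+f(x_0)\\&=\int_0^t(df_{x_0e^{tu}e^{\sigma v}}-df_{x_0e^{\sigma v}})v\,d\sigma .\end{aligned}$$
Since $e^{tu}e^{\sigma v}=e^{\sigma v}\exp(t\,\mathrm{Ad}_{e^{-\sigma v}}u)$, condition (2.1) gives $\|F(u,v)\|\le t^2\|u\|\|v\|+O(t^3)$. Also $e^{tu}e^{tv}=e^{tv}e^{tu}\exp(t^2[u,v]+O(t^3))$, so
$$F(u,v)-F(v,u)=t^2[u,v]+o(t^2).$$
Divide by $t^2$ and let $t\to0$. ∎

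For the rest of this section assume $\|[u,v]\|\le2\|u\|\|v\|$. A *list* is a finite sequence $\mathbf v=(v_1,\dots,v_m)$ of pairwise orthogonal elements of $\mathfrak g$. Its sum is denoted by $v$, and we put
$$\Pi(\mathbf v)=\exp v_1\cdots\exp v_m,\qquad Q(\mathbf v)=\frac12\sum_{i<j}[v_i,v_j],\qquad \tau_m=1+\frac{\log m}\pi .$$

**Lemma 2.2.** *Every list of length $m\ge1$ satisfies $\|Q(\mathbf v)\|\le\tau_m\|v\|^2$.*

**Proof.** Let $\vartheta_l=(2l-1)\pi/m$ for $1\le l\le m$. We have
$$\cot(\vartheta/2)\sin d\vartheta=1+2\sum_{r=1}^{d-1}\cos r\vartheta+\cos d\vartheta,$$
and $\sum_l\cos r\vartheta_l=0$ for $0<r<m$. Hence $\frac1m\sum_l\cot(\vartheta_l/2)\sin d\vartheta_l=1$ for $0<d<m$.

Put $b_l=\sum_j\cos(j\vartheta_l)v_j$ and $c_l=\sum_j\sin(j\vartheta_l)v_j$. Then
$$[b_l,c_l]=\sum_{i<j}\sin((j-i)\vartheta_l)[v_i,v_j],\qquad \|[b_l,c_l]\|\le\|b_l\|^2+\|c_l\|^2=\|v\|^2 .$$
Therefore $Q(\mathbf v)=\frac1{2m}\sum_l\cot(\vartheta_l/2)[b_l,c_l]$. Finally,
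$$\frac1{2m}\sum_l|\cot(\vartheta_l/2)|\le\frac2\pi\sum_{l\le m/2}\frac1{2l-1}\le\tau_m.\qquad∎$$

The higher-order terms need care, since $\sum\|v_i\|$ may be large even when $\|v\|$ is small.

**Definition 2.3.** A *halving* of a nonempty list writes it as a concatenation $(\mathbf u_1,\mathbf u_2,\mathbf u_3)$, where $\mathbf u_2$ has one entry and $\|u_1\|^2,\|u_3\|^2\le\frac12\|v\|^2$. Let $\tau\ge1$. The empty list is *$\tau$-regular*. A nonempty list is *$\tau$-regular* if $\|Q(\mathbf v)\|\le\tau\|v\|^2$ and it has a halving with $\mathbf u_1$ and $\mathbf u_3$ both $\tau$-regular.

A halving always exists: cut at the first $j$ with $\sum_{i\le j}\|v_i\|^2\ge\frac12\|v\|^2$. By Lemma 2.2, every list of length at most $k$ is thus $\tau_k$-regular. Reversing a list preserves regularity and changes the sign of $Q$.

For $a,b\in\mathfrak g^3$ put $|a|=\max\|a_i\|$ and $B(a,b)=\frac12\sum_{i<j}[a_i,b_j]$, so that $\|B(a,b)\|\le3|a||b|$. For a halving, with $u=(u_1,u_2,u_3)$, we have
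$$Q(\mathbf v)=Q(\mathbf u_1)+Q(\mathbf u_3)+B(u,u).\tag{2.2}$$
The Baker–Campbell–Hausdorff formula provides absolute constants $\rho_0,C_0>0$ such that, for $|a|,|b|\le\rho\le\rho_0$,
$$\begin{gathered}e^{a_1}e^{a_2}e^{a_3}=\exp\big(a_1+a_2+a_3+B(a,a)+\mathcal R(a)\big),\\ \|\mathcal R(a)-\mathcal R(b)\|\le C_0\rho^2|a-b|,\qquad \mathcal R(a_1,-a_1,0)=0.\end{gathered}\tag{2.3}$$
The constants are absolute by Dynkin's form of the series. Its term of degree $d$ is a combination of nested brackets, with sum of absolute coefficients at most the coefficient of $t^d$ in $-\log(2-e^{3t})$. Fix
$$K=4(36+27C_0),\qquad \delta=\min\{1/(2K),\rho_0/3\}.$$

**Lemma 2.3.** *Let $\mathbf v$ be $\tau$-regular and $\theta:=\sqrt\tau\|v\|\le\delta$. Then $\Pi(\pm\mathbf v)=\exp(\pm v+D^\pm)$, where*
$$\|D^\pm-Q(\mathbf v)\|\le K\theta^2(\|v\|+\theta^2),\qquad \|D^+-D^-\|\le K\theta^2\|v\|.\tag{2.4}$$
*Moreover,*
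$$\Pi(\mathbf v)\Pi(-\mathbf v)^{-1}=\exp(2v+r)\quad\text{with}\quad\|r\|\le2K\theta^2\|v\|.\tag{2.5}$$

**Proof.** Since $\|v\|\le\theta\le1/(2K)$, the bounds (2.4) imply
$$\|D^\pm\|\le2\theta^2,\qquad\|D^+-D^-\|\le\|v\|.\tag{2.6}$$
We prove (2.4) by induction on the length, the empty list being trivial. Take a halving with regular outer parts, and let $D_1^\pm,D_3^\pm$ be given by the induction hypothesis. Put $z^\pm=\pm u+(D_1^\pm,0,D_3^\pm)$. By (2.6) for the outer parts,
$$|z^\pm\mp u|\le2\theta^2,\quad |z^\pm|\le\|v\|+2\theta^2\le3\theta,\quad |z^+-z^-|\le3\|v\|,\quad |z^++z^-|\le4\theta^2 .$$
By (2.3) we may take $D^\pm=D_1^\pm+D_3^\pm+B(z^\pm,z^\pm)+\mathcal R(z^\pm)$. We have
$$\|B(z^\pm,z^\pm)-B(u,u)\|+\|\mathcal R(z^\pm)\|\le(12+18C_0)\theta^2(\|v\|+\theta^2).$$
Polarization gives $\|B(z^+,z^+)-B(z^-,z^-)\|\le3|z^+-z^-||z^++z^-|$, so
$$\|B(z^+,z^+)-B(z^-,z^-)\|+\|\mathcal R(z^+)-\mathcal R(z^-)\|\le(36+27C_0)\theta^2\|v\|.$$
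These terms use at most a quarter of the respective bounds in (2.4). The errors inherited from $\mathbf u_1$ and $\mathbf u_3$ use at most the fraction $2\cdot2^{-3/2}<\frac34$. With (2.2), this completes the induction.

For (2.5), put $Z^\pm=\pm v+D^\pm$. By (2.3),
$$r=D^+-D^--\tfrac14[Z^+-Z^-,Z^++Z^-]+\mathcal R(Z^+,-Z^-,0)-\mathcal R(Z^+,-Z^+,0).$$
Hence $\|r\|\le(K+6+27C_0)\theta^2\|v\|\le2K\theta^2\|v\|$. ∎

## 3 Convergence criteria

**Lemma 3.1.** *Let $(f,x_0)$ be a normalized admissible pair, and let $T\ge0$ satisfy $(T+12)\beta\le1$. Suppose that $E(v)=\exp(v+r(v))$ with $\|r(v)\|\le T\|v\|^2$ whenever $\|v\|\le\beta$. Then (1.1) is well-defined and converges to a zero of $f$. The convergence is quadratic in the sense that*
$$\|\Delta_n\|\le\xi^{2^n-1}\beta,\qquad \xi=(T+8)\beta<1.\tag{3.1}$$

**Proof.** Assume $\beta>0$, so that $1-\xi\ge4\beta>0$. Suppose that $\Delta_0,\dots,\Delta_n$ exist and satisfy (3.1). Put $r_j=r(\Delta_j)$ and $w_j=\Delta_j+r_j$. Then $\|r_j\|\le\|\Delta_j\|$, and
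$$\sum_{j\le n}\|w_j\|\le\frac{2\beta}{1-\xi}\le\frac12 .$$
Adding (2.1) along the steps gives $\|df_{x_{n+1}}-I\|\le\frac12$, so $\|df_{x_{n+1}}^{-1}\|\le2$. Furthermore,
$$f(x_{n+1})=df_{x_{n+1}}r_n+(df_{x_n}-df_{x_{n+1}})r_n+\int_0^1(df_{x_n\exp tw_n}-df_{x_n})w_n\,dt .$$
Each of the last two terms has norm at most $2\|\Delta_n\|^2$. Thus $\|\Delta_{n+1}\|\le(T+8)\|\Delta_n\|^2$, and (3.1) follows by induction.

The steps have summable length in the left-invariant Riemannian metric, which is complete. So $x_n$ converges, and $\|f(x_n)\|\le\frac32\|\Delta_n\|\to0$. ∎

Set $C_1=2K+12+\delta^{-2}$. For an integer $q\ge1$ let
$$S_q(v)=\Big(\Phi_+\big(\tfrac v{2q}\big)\,\Phi_-\big(\tfrac v{2q}\big)\Big)^q,$$
the $2q$-sweep formula made of $q$ Strang steps.

**Theorem 3.1.** *Let $(f,x_0)$ be $L$-admissible and let $\mathfrak g$ be split orthogonally into $k$ summands. Then (1.1) is well-defined and converges quadratically to a zero of $f$ in each of the following cases:*

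*(i) $E=\Phi_+$ and $L\beta\le1/(\tau_k+C_1)$;*

*(ii) $E=S_q$ and $L\beta\le\delta\min\{1,q/\sqrt{\tau_k}\}$;*

*(iii) $E(v)$ is the product of the $k$ factors $\exp(P_iv)$ in a suitable order depending on $v$, and $L\beta\le1/(\sqrt2+C_1)$. The order is found with at most $3k$ brackets and without knowing $L$.*

**Proof.** Normalize. By Lemma 2.1, the results of Section 2 apply. We first show:

(∗) If each $E(v)$ equals $\Pi(\mathbf v)$ for a $\tau$-regular list with sum $v$, then $\beta\le1/(\tau+C_1)$ suffices.

Indeed, $\|v\|\le\beta$ gives $\theta^2=\tau\|v\|^2\le\|v\|\le\delta^2$. Then (2.4) yields $\|D^+\|\le(\tau+2K)\|v\|^2$, and Lemma 3.1 applies with $T=\tau+2K$. Taking $\tau=\tau_k$ proves (i).

For (ii), let $\|v\|\le\beta$ and apply (2.5) to the components of $v/(2q)$. Here $\theta=\sqrt{\tau_k}\|v\|/(2q)\le\delta$. We obtain $S_q(v)=\exp(v+qr)$ with
$$\|qr\|\le K\theta^2\|v\|\le\frac{\sqrt{\tau_k}}q\|v\|^2 .$$
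Lemma 3.1 applies with $T=\sqrt{\tau_k}/q$, because $(T+12)\beta\le13\delta\le1$.

For (iii), by (∗) it suffices to rearrange any list into a $\sqrt2$-regular one. Take a halving and rearrange its outer parts recursively. Reversing or keeping each outer part produces the four values $\pm Q(\mathbf u_1)\pm Q(\mathbf u_3)+B(u,u)$ in (2.2). Since $\|B(u,u)\|\le\sum_{i<j}\|u_i\|\|u_j\|\le\|v\|^2$, their mean squared norm is
$$\|Q(\mathbf u_1)\|^2+\|Q(\mathbf u_3)\|^2+\|B(u,u)\|^2\le\big(\tfrac12+\tfrac12+1\big)\|v\|^4 .$$
Choose the smallest of the four. There are at most $k$ halvings, each needing three brackets, and rescaling the norm does not affect the choices. ∎

## 4 Sharpness of the criteria

The first example is an equation that the exact Newton method solves in one step.

**Example 4.1.** Let $k\ge3$, $n=\lfloor(k-1)/2\rfloor$ and $m=2n+1$. In $\mathbb R^m\subseteq\mathbb R^k$ consider the orthonormal vectors
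$$z=\frac{(1,\dots,1)}{\sqrt m},\qquad c_l=\sqrt{\tfrac2m}\Big(\cos\tfrac{2\pi lj}m\Big)_{j=1}^m,\qquad s_l=\sqrt{\tfrac2m}\Big(\sin\tfrac{2\pi lj}m\Big)_{j=1}^m,$$
where $1\le l\le n$. Define
$$\omega(x,y)=\sum_l\big(\langle x,c_l\rangle\langle y,s_l\rangle-\langle x,s_l\rangle\langle y,c_l\rangle\big).$$
Then $|\omega(x,y)|\le\|x\|\|y\|$ and $\omega(z,\cdot)=0$.

Let $G=\mathbb R^k$ with the product $x\cdot y=x+y+\omega(x,y)z$. This is a Heisenberg group, multiplied by $\mathbb R$ if $k$ is even, and $\exp$ is the identity map. Take the coordinate lines $V_i=\mathbb Re_i$ and $f(x)=x$. Then $df_xu=u+\omega(x,u)z$. At $x_0=tz$ we have $df_{x_0}=I$ and $\Delta_0=-tz$, and the inequality in (2.1) holds on all of $G$ with $L=1$.

The group law gives $\Phi_+(-tz)=(-t+ht^2)z$, where
$$h=\frac1m\sum_{i<j}\omega(e_i,e_j)=\frac2{m^2}\sum_{l=1}^n\sum_{d=1}^{m-1}(m-d)\sin\frac{2\pi ld}m=\frac1m\sum_{l=1}^n\cot\frac{\pi l}m>0 .$$
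So the iterates are $t_jz$ with $t_{j+1}=ht_j^2$. They fail to converge to the zero of $f$ as soon as $t_0\ge1/h$. Since $\cot x\ge1/x-1$ on $(0,\pi/2)$,
$$h\ge\frac{H_n}\pi-\frac12\ge\frac{\log k}\pi-1 .$$

Together with Theorem 3.1(i), this proves the following.

**Theorem 4.1.** *For $k\ge3$,*
$$\frac{\log k}\pi-1\le\frac1{\kappa_k(\Phi_+)}\le\frac{\log k}\pi+1+C_1 .$$

Formulas of order two or more are exact on the Heisenberg group, so they need a different construction. Their coefficients may have any sign and size, and may cancel many terms of the error. We therefore arrange for each sweep to transmit at most a fraction $1/(2s)$ of a given translation, measured in its own direction. The next lemma provides this damping.

**Lemma 4.1.** *Let $b\ge2$ be an integer, $n=b^6$, and let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. There are real square matrices $A_1,\dots,A_n$ such that $\|\sum t_jA_j\|_F^2\le11\sum t_j^2$ for all real $t_j$, and such that*
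$$\gamma(t):=e_0^Te^{tA_1/\sqrt n}\cdots e^{tA_n/\sqrt n}e_0$$
*satisfies $0\le\gamma(t)\le\exp(-\frac14t^2\log b)$ for $|t|\le b/8$.*

**Proof.** Divide $\{1,\dots,n\}$ into $b^5$ consecutive blocks of length $b$. Put
$$A_j=e_je_0^T+e_0q_j^T,\qquad q_j=\sum_i\frac{e_i}{j-i},$$
where $i\ne j$ runs over the block of $j$. Hilbert's inequality [7] states that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has operator norm at most $\pi$. This gives the first assertion, as $1+\pi^2<11$. Also $\|A_j\|_{\rm op}=\max\{1,\|q_j\|\}\le2$.

Let $x=t/\sqrt n$, so $|x|\le1/(8b^2)$. We have $e_0^TA_je_0=e_0^TA_j^2e_0=0$, and $e_0^TA_iA_je_0=-1/(j-i)$ for $i<j$ in one block. The $(0,0)$ entry of the product over one block is therefore $1-\Gamma x^2+r$, where
$$\Gamma=b(H_b-1),\qquad \tfrac b2\max\{1,\log b\}\le\Gamma\le b^2,$$
$$|r|\le\sum_{d\ge3}\frac{(2b|x|)^d}{d!}\le2b^3|x|^3\le\frac{\Gamma x^2}2 .$$
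This entry thus lies in $[0,\exp(-\frac14x^2b\log b)]$.

The product over a block preserves the span of $e_0$ and that block's basis vectors, and it fixes all other basis vectors. Hence the $(0,0)$ entries of the $b^5$ blocks multiply, which proves the lemma. ∎

The next lemma turns a vanishing matrix product into a counterexample with an orthogonal splitting.

**Lemma 4.2.** *Let $E$ be a formula (1.2), let $y_1,\dots,y_m$ be complex $N\times N$ matrices, and let $p_1,\dots,p_m>0$ have sum $1$. Write $\|t\|_p^2=\sum p_it_i^2$. Suppose that*
$$\Big\|\sum y_i\Big\|_F=R>0,\qquad \Big\|\sum t_iy_i\Big\|_F\le15R\|t\|_p\quad(t\in\mathbb R^m),\tag{4.1}$$
*and that the product (1.2), formed with the components $y_1,\dots,y_m$, equals $I$. Then $\kappa_k(E)\le2^{13}R$ for all $k\ge2(N+m)^2$.*

**Proof.** Let $G=GL(N+m,\mathbb C)$, viewed as a real group. With $\bar t=\sum p_it_i$, define $J:\mathbb R^m\to\mathfrak g$ by the block diagonal matrix
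$$Jt=\Big(\sum t_iy_i\Big)\oplus R\,\mathrm{diag}\big(\sqrt{p_i}\,(t_i-\bar t)\big)_{i=1}^m .$$
Then
$$\|Jt\|_F^2=\Big\|\sum t_iy_i\Big\|_F^2+R^2\|t-\bar t\mathbf 1\|_p^2\le226R^2\|t\|_p^2.$$
Conversely, (4.1) gives
$$R|\bar t|\le\Big\|\sum t_iy_i\Big\|_F+15R\|t-\bar t\mathbf 1\|_p\le\sqrt{226}\,\|Jt\|_F ,$$
so $R^2\|t\|_p^2\le227\|Jt\|_F^2$.

For $w$ Frobenius-orthogonal to the range of $J$, put $\|Jt+w\|^2=R^2\|t\|_p^2+\|w\|_F^2$. This is an inner product norm within a factor $16$ of $\|\cdot\|_F$, and $Je_1,\dots,Je_m$ are orthogonal for it. Complete them to an orthogonal basis and let the $V_i$ be the corresponding lines.

The element $v=J\mathbf 1$ has norm $R$, and $E(v)=I$. In the first block this is the hypothesis. In the second, the components commute and add up to zero.

Take $f(x)=x-I-v$ and $x_0=I$. Then $df_xw=xw$ and $\Delta_0=v$, so (1.1) never leaves $x_0$, although $f(x_0)\ne0$. If $\varrho(I,x)+\|u\|<1/32$, then
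$$\|x(e^u-I)\|_{\rm op}\le e^{16\varrho(I,x)}\,16\|u\|\,e^{16\|u\|}\le32\|u\| .$$
Hence (2.1) holds with $L=16^2\cdot32=2^{13}$. To reach exactly $k$ summands, multiply $G$ by a Euclidean space and let $f$ be the identity on that factor. ∎

**Theorem 4.2.** *There is an absolute constant $C_2$ such that every $s$-sweep formula (1.2) satisfies*
$$\kappa_k(E)\le\frac{C_2\,s}{\sqrt{\log k}}\qquad(k\ge2).$$

**Proof.** Since $\kappa_k(E)\le\frac12$, we may assume that $k$ exceeds a large absolute constant and that $s\le\sqrt{\log k}$. Put
$$b=\lfloor k^{1/13}\rfloor,\qquad n=b^6,\qquad R=\frac{2s}{\sqrt{\log b}} .$$
Then $b\ge4\pi s$ and $k\ge2(3n+6)^2$. Take $A_j$ and $\gamma$ from Lemma 4.1.

*Step 1: damping the coefficients.* Let $\Lambda=\{\ell:R|a_\ell|>b/8\}$. For $\ell\notin\Lambda$,
$$|a_\ell\gamma(\varepsilon_\ell Ra_\ell)|\le|a_\ell|e^{-s^2a_\ell^2}\le\frac1{2s}.$$
The remaining coefficients are removed by averaging. Let $\eta=\sum_{\ell\in\Lambda}\pm\pi/(2a_\ell)$ with independent uniform signs. Then $|\eta|\le4\pi sR/b\le R$. The mean of $\cos(\eta a)$ is $\prod_{\ell\in\Lambda}\cos\frac{\pi a}{2a_\ell}$, which vanishes at $a=a_\ell$ for each $\ell\in\Lambda$. So for some choice of signs
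$$\sum_{\ell=1}^sa_\ell\,\gamma(\varepsilon_\ell Ra_\ell)\cos(\eta a_\ell)\le\frac12 .\tag{4.2}$$

Put $X_0=\mathrm i\eta\,e_0e_0^T$ and $X_j=RA_j/\sqrt n$ for $1\le j\le n$. Define
$$g(t)=e^{tX_0}e^{tX_1}\cdots e^{tX_n},\qquad M=\sum_\ell a_\ell\,g(\varepsilon_\ell a_\ell).$$
As $e_0^Tg(t)e_0=e^{\mathrm i\eta t}\gamma(Rt)$, inequality (4.2) says that $\mathrm{Re}\,e_0^TMe_0\le\frac12$. Hence $\|e_0-Me_0\|\ge\frac12$. The vector $w=Re_0/\|e_0-Me_0\|$ satisfies
$$\|w-Mw\|=R,\qquad\|w\|\le2R,\qquad\|Mw\|\le3R .$$

*Step 2: an exact cancellation.* Represent affine maps of $\mathbb C^{n+1}$ by matrices of size $n+2$. Identify $X_j$ with $\left(\begin{smallmatrix}X_j&0\\0&0\end{smallmatrix}\right)$, and write $T_u=\left(\begin{smallmatrix}0&u\\0&0\end{smallmatrix}\right)$ for the generator of translation by $u$. Let
$$(y_1,\dots,y_{2n+4})=(X_0,X_1,\dots,X_n,\ T_w,\ -X_n,\dots,-X_1,-X_0,\ -T_{Mw}).$$
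The forward and backward sweeps with coefficient $a$ are
$$g(a)e^{aT_w}g(a)^{-1}e^{-aT_{Mw}}\qquad\text{and}\qquad e^{-aT_{Mw}}g(-a)e^{aT_w}g(-a)^{-1}.$$
They are the translations by $a(g(\pm a)w-Mw)$. The whole product (1.2) is thus the translation by $Mw-(\sum a_\ell)Mw=0$.

*Step 3: verification of (4.1).* We have $\|\sum y_i\|_F=\|w-Mw\|=R$. Give weight $\frac16$ to each of the entries $X_0,T_w,-X_0,-T_{Mw}$, and weight $\frac1{6n}$ to each of the others. Lemma 4.1 and the Cauchy–Schwarz inequality give
$$\Big\|\sum t_iy_i\Big\|_F\le R\sqrt{1+4+1+9+11+11}\,\sqrt6\,\|t\|_p\le15R\|t\|_p .$$
Lemma 4.2 now yields $\kappa_k(E)\le2^{14}s/\sqrt{\log b}$, as required. ∎

**Corollary 4.1.** *For $k,s\ge2$, the supremum of $\kappa_k(E)$ over all $s$-sweep formulas lies between two positive absolute multiples of $\min\{1,s/\sqrt{\log k}\}$.*

**Proof.** The upper bound follows from Theorem 4.2 and $\kappa_k(E)\le\frac12$. For the lower bound use Theorem 3.1(ii) with $q=\lfloor s/2\rfloor$, adding a sweep with coefficient zero if $s$ is odd. ∎

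**Remark 4.1.** Suppose that each sweep may use its own fixed order of the summands. Applying the Erdős–Szekeres monotone subsequence theorem $s-1$ times gives at least $k^{2^{1-s}}$ indices that every sweep visits in one common order or its reverse. Set the other summands equal to zero. Theorem 4.2 then bounds the constant by $C_2s2^{(s-1)/2}/\sqrt{\log k}$. So boundedly many fixed orders cannot replace the adaptive order in Theorem 3.1(iii). Formulas whose coefficients vary within a sweep are not covered by our lower bounds.

## 5 Applications to optimization problems

Let $G=SO(N)$, $N\ge3$, with the Frobenius inner product. Critical points of a $C^2$-function $\phi:G\to\mathbb R$ are the zeros of the map $f$ defined by
$$\langle f(x),u\rangle=\tfrac d{dt}\phi(xe^{tu})|_{t=0},$$
and we apply (1.1) to this map. Plane rotations lose nothing in $N$.

**Corollary 5.1.** *Let the $V_i$ be the lines spanned by the matrices $e_ae_b^T-e_be_a^T$, $a<b$, in any order. If $(f,x_0)$ is $L$-admissible and $L\beta\le1/(\sqrt2+C_1)$, then (1.1) with $E=\Phi_+$ converges quadratically to a critical point of $\phi$.*

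**Proof.** The components of $v$ have disjoint supports. So $Q(\mathbf v)$ is dominated entrywise by $\frac12|v|^2$, where $|v|$ is the matrix of absolute values. Hence $\|Q(\mathbf v)\|_F\le\frac12\|v\|_F^2$, and the same holds for sublists.

Lemma 2.1, applied to two generators whose bracket is a third, gives $L\ge\sqrt2/4$. In the norm $L\|\cdot\|_F$ all these lists are therefore $\sqrt2$-regular, and (∗) applies. ∎

The last example shows that for another basis the order $1/\log N$ in Theorem 3.1(i) is sharp, although the group is compact and the metric is bi-invariant.

**Example 5.1.** Let $N$ be sufficiently large. We first construct nonzero orthogonal $v_j\in\mathfrak{so}(N)$ with $\prod e^{v_j}=I$ and $\|\sum v_j\|_F=O(1/\log N)$.

Put $n=\lfloor(N-2)/10\rfloor$, $m=4n$, $\alpha=2\pi/m$ and $r=5/H_n\le\frac14$. In $\mathbb C^{n+1}$ let
$$p=(p_l)_{l=0}^n=(1,r,r/2,\dots,r/n)^T,\qquad U=\mathrm{diag}(e^{\mathrm il\alpha})_{l=0}^n,$$
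and set $c=p^*Up$ and $\nu=\mathrm{Im}\,c$. Then $\|p\|^2\le\frac98$ and $\mathrm{Re}\,c\ge1$. From $\frac2\pi l\alpha\le\sin l\alpha\le l\alpha$ we get $3\alpha r\le\nu\le5\alpha r$.

Let $W_j$ be the unitary reflection that negates $U^jp$ and fixes its orthogonal complement. Put $Y=[pp^*,Upp^*U^*]$ and $Y_j=U^jYU^{-j}$. Define $\psi\in(0,\pi/4)$ by $\cos\psi=|c|/\|p\|^2$. The product of two consecutive reflections is a rotation through $2\psi$, and a $2\times2$ computation gives
$$W_jW_{j+1}=e^{\mu Y_j},\qquad \mu=\frac{4\psi}{\|p\|^4\sin2\psi}\le\pi .$$
Consequently $e^{\mu Y_0}\cdots e^{\mu Y_{m-1}}=W_0W_m=I$.

The entries of $Y$ are $Y_{lq}=p_lp_q(ce^{-\mathrm iq\alpha}-\bar ce^{\mathrm il\alpha})$. Since $lp_l\le r$,
$$|Y_{00}|=2\nu,\qquad |Y_{lq}|\le2\nu p_lp_q+\|p\|^2\alpha r(p_l+p_q).$$
Let $\sigma_d=\sigma_{-d}$ be the Euclidean norm of the $d$-th diagonal of $Y$. These bounds give
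$$\sigma_d\le2\nu\le\sigma_0\le4\nu\qquad(d\neq0).$$

The Gram matrix $\mathcal G$ of $Y_0,\dots,Y_{m-1}$ has entries $\sum_{|d|\le n}\sigma_d^2e^{\mathrm i(j-j')d\alpha}$. Its eigenvalues are the numbers $m\sigma_d^2$ and $0$. The largest, $m\sigma_0^2$, belongs to the constant vector. So $m\sigma_0^2I-\mathcal G$ is the Gram matrix of imaginary diagonal $m\times m$ matrices $D_j$ with $\sum D_j=0$. The elements
$$v_j=\mu(Y_j\oplus D_j)\in\mathfrak u(5n+1)\subseteq\mathfrak{so}(N)$$
are nonzero and orthogonal, and $e^{v_0}\cdots e^{v_{m-1}}=I$. As a real matrix, their sum $v$ has norm
$$\|v\|_F=\sqrt2\,\mu m\sigma_0\le40\sqrt2\,\pi^2r=O(1/\log N).$$

Now complete the $v_j$ to an orthogonal basis of $\mathfrak{so}(N)$, and consider the nearest rotation problem
$$\phi(x)=\tfrac12\|x-A\|_F^2,\qquad A=I+v,\qquad x_0=I .$$
Here $f(x)$ and $df_xu$ are the skew-symmetric parts of $A^Tx$ and $A^Txu$. Thus $f(I)=-v$ and $df_I=I-\frac12\mathrm{ad}_v$, so $\Delta_0=v$. Since $\mathrm{ad}_v$ is skew-adjoint, $\|df_I^{-1}\|\le1$. As $\|A\|_{\rm op}\le2$, the inequality in (2.1) holds on all of $SO(N)$ with $L=2$.

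We have $L\beta=O(1/\log N)$, so the exact Newton method converges by [17, Theorem 3.1]. However, $\Phi_+(v)=I$, and the split iteration stays at the non-critical point $I$.
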